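# Learning-Enabled ADMM without the Lipschitz Condition: The Optimal Rate down to an $\varepsilon\sqrt{\log\log N}$ Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

MEL-ADMM, introduced by Nguyen, Tran, Nguyen and Nghiem, replaces a proximal step of ADMM by the gradient of a learned Moreau envelope. Its convergence theorem requires a convex model whose gradient has Lipschitz constant $L\le\rho$, where $\rho$ is the penalty. We show that the iteration can fail for any $L>\rho$, and we remove the condition by a multiscale variant that uses the same learned step. If the learned step is within $\varepsilon$ of the exact one, then after $N$ steps the KKT residual of the original problem is $O(R/N+\varepsilon\sqrt{\log\log N})$, where $R$ is the initial distance to a primal-dual solution. The model need not be convex, the objective may be nonsmooth, and neither $R$ nor $\varepsilon$ has to be known. The best earlier bound we know of has error term $\varepsilon\log N$, and no deterministic method based on this step can beat the order $R/N+\varepsilon$. Under the original hypotheses, the new method still converges to a solution of the surrogate problem. We also prove that the unmodified splitting algorithm sMEL-ADMM converges for every relaxation parameter in $(0,2)$, which was left open.

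## 1 Introduction

The alternating direction method of multipliers (ADMM) is only as cheap as its subproblems. When a proximal step has no closed form, a trained network can stand in for it. The LEAF framework of Nguyen et al. (2026) trains an input-convex network $g$ (Amos et al., 2017) to match the Moreau envelope of the objective, and reads the proximal step off $\nabla g$. Their main theorem says that the resulting algorithm, MEL-ADMM, converges to a solution of a surrogate problem if $\nabla g$ is $L$-Lipschitz with $L\le\rho$ and the surrogate has a saddle point.

Accurate training does not ensure $L\le\rho$. For the $\ell_1$ norm, the gradient of the true envelope has Lipschitz constant exactly $\rho$. Overestimating this envelope by any factor larger than one therefore violates the condition. One would like a guarantee that depends on the accuracy of the model alone.

This paper gives such a guarantee for multiscale MEL-ADMM (mMEL-ADMM). The method makes the same network calls and projections as MEL-ADMM, but at different states. Our contributions are the following.

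- *Guarantees from accuracy alone.* For an arbitrary model with error $\varepsilon$, the residual of the original problem is $O(R/N+\varepsilon\sqrt{\log\log N})$. More generally, for each $J\ge1$ one can obtain $O(RN^{-1+(2/3)^J}+\varepsilon\sqrt J)$. Under the hypotheses of Nguyen et al., their conclusion is retained, with residual $o(1/N)$ (Theorem 1).
- *Nonsmooth objectives.* The residual bound gives finite-time objective bounds without differentiability (Proposition 1).
- *Over-relaxed splitting.* The unmodified sMEL-ADMM converges for all $\gamma\in(0,2)$, where only $\gamma=1$ was covered before (Proposition 2).
- *Limits.* MEL-ADMM can stall at residual $\sqrt\varepsilon/4$ when $L=(1+\varepsilon)\rho$, so the algorithm has to change (Proposition 3). Our bound is optimal up to the factor $\sqrt{\log\log N}$ in its second term (Proposition 4). We do not know whether that factor is necessary.

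Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Literature review

We compare with earlier work on three points: the assumptions on the network, the effect of persistent errors, and the tools of the analysis.

**Structural assumptions.** Convergence proofs for learned splitting methods usually constrain the network, through a Lipschitz bound (Ryu et al., 2019; Hurault et al., 2022) or through an architecture that makes it a proximal map (Fang et al., 2023). The theorem of Nguyen et al. (2026) is of this kind. Shoushtari et al. (2023) allow a mismatched denoiser and bound a gradient norm in a smooth setting. Here both terms of the problem may be nonsmooth.

**Persistent errors.** With exact evaluations, Halpern's iteration has residual $O(R/N)$ (Lieder, 2021), which is optimal (Park and Ryu, 2022). Classical results for inexact iterations need errors that decay (Eckstein and Bertsekas, 1992; Liang et al., 2016). The closest result to ours is Theorem 2 of Lee (2026). For the inexact dual Halpern iteration with errors at most $\varepsilon$, it gives a residual of order $1/N+\varepsilon\log N$ in any normed space. In the Euclidean setting of ADMM, we replace $\log N$ by $\sqrt{\log\log N}$ and keep the rate $1/N$.

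**Tools.** Several ingredients of the proof come from elsewhere.

- Our innermost loop is the fixed-step Halpern iteration studied by Diakonikolas (2025).
- Solving a sequence of increasingly regularized problems is the idea of recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024).
- Each regularized problem is solved with the weights of a discrete half-derivative (Lubich, 1986), and is analyzed with a multiplier in the style of Zames and Falb (1968). We prove what we need about this solver, and use it only as a tool.
- Convergence of ADMM with a different relaxation in each coordinate is due to Lin et al. (2026). Proposition 2 identifies sMEL-ADMM as an iteration of that type.

The improved error term comes from the schedule in Section 4.3. It needs only $O(\log\log N)$ stages, whose errors add in squares.

## 3 Problem Formulation

All norms are Euclidean. We write $\Gamma_0$ for the closed proper convex functions, and $I_{\mathcal C}$, $\Pi_{\mathcal C}$, $N_{\mathcal C}$ for the indicator, projection and normal cone of a closed convex set $\mathcal C$. A map $E$ is firmly nonexpansive if $\langle Ex-Ex',x-x'\rangle\ge\|Ex-Ex'\|^2$ for all $x,x'$. In that case $I-E$ is also firmly nonexpansive.

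### 3.1 Optimization problem

Let $f\in\Gamma_0(\mathbb R^n)$, let $\mathcal Z$ be closed and convex, and let $\mathcal A$ be affine. We consider
$$\text{minimize } f(z)\quad\text{s.t.}\quad z\in\bar{\mathcal Z}:=\mathcal Z\cap\mathcal A\neq\emptyset. \tag{1}$$
We write (1) as the minimization of $\varphi+I_{\mathcal C}$ over a space $\mathcal H$ in either of two ways.

- *Plain form:* $\mathcal H=\mathbb R^n$, $\varphi=f$ and $\mathcal C=\bar{\mathcal Z}$.
- *Split form:* $\mathcal H=\mathbb R^{2n}$, $\varphi(z,v)=f(z)+I_{\mathcal A}(v)$ and $\mathcal C=\{(w,w):w\in\mathcal Z\}$.

A saddle point is a pair with $\alpha^\star\in\partial\varphi(z^\star)$ and $-\alpha^\star\in N_{\mathcal C}(z^\star)$. Its component $z^\star$ is optimal. These are the two saddle-point conditions used by Nguyen et al.

### 3.2 Moreau envelopes and learned iterations

Let $F(q)=\min_z\{f(z)+\frac\rho2\|z-q\|^2\}$, so that $\operatorname{prox}_{f/\rho}(q)=q-\rho^{-1}\nabla F(q)$. Let $g$ be a differentiable model of $F$. With scaled multipliers and relaxation $\gamma$, both LEAF algorithms compute
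$$\hat z^{i+1}=w^i+\bar\alpha^i-\rho^{-1}\nabla g(w^i+\bar\alpha^i),\qquad \tilde z^{i+1}=\gamma\hat z^{i+1}+(1-\gamma)w^i,$$
then $w^{i+1}$, and then $\bar\alpha^{i+1}=\bar\alpha^i+w^{i+1}-\tilde z^{i+1}$. MEL-ADMM takes $w^{i+1}=\Pi_{\bar{\mathcal Z}}(\tilde z^{i+1}-\bar\alpha^i)$. The splitting version sMEL-ADMM takes
$$w^{i+1}=\Pi_{\mathcal Z}\Big(\tfrac12(\tilde z^{i+1}-\bar\alpha^i+v^i-\bar\beta^i)\Big),\quad v^{i+1}=\Pi_{\mathcal A}(w^{i+1}+\bar\beta^i),\quad \bar\beta^{i+1}=\bar\beta^i+w^{i+1}-v^{i+1}.$$

If $g$ is convex and $\nabla g$ is $L$-Lipschitz with $L\le\rho$, then $g$ is the envelope of a unique $\hat f\in\Gamma_0$ (Nguyen et al., 2026, Section 5). The *surrogate problem* is (1) with $\hat f$ in place of $f$.

### 3.3 Residual maps

For a state $x\in\mathcal H$, define the KKT residual
$$E(x)=w-\operatorname{prox}_{\varphi/\rho}(2w-x),\qquad w=\Pi_{\mathcal C}(x). \tag{2}$$
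Then $I-2E$ is the composition of two nonexpansive reflections, so $E$ is firmly nonexpansive. Its zeros are exactly the points $x^\star=z^\star-\rho^{-1}\alpha^\star$ given by saddle points, and $\Pi_{\mathcal C}(x^\star)=z^\star$.

Let $\hat E$ be (2) with $\nabla g$ in place of $\nabla F$, and put $T=I-E$ and $\hat T=I-\hat E$. A *step* is one evaluation of $\hat T$. It costs one network gradient and the projections of one (s)MEL-ADMM iteration. In the plain form, substituting $x^i=w^i-\bar\alpha^i$ shows that MEL-ADMM is
$$x^{i+1}=x^i-\gamma\hat E(x^i). \tag{3}$$
This holds for $i\ge1$, and also for $i=0$ if $w^0=\Pi_{\mathcal C}(x^0)$.

**Assumption 1.** The map $E$ has a zero $x^\star$ with $\|x^0-x^\star\|\le R$. At every point $q$ where the network is evaluated, $\|\nabla g(q)-\nabla F(q)\|\le\rho\varepsilon$.

The second part is the accuracy assumption of Nguyen et al., with their $\varepsilon_g$ equal to $\rho\varepsilon$. It says that $\|\hat T(x)-T(x)\|\le\varepsilon$ at every queried state.

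## 4 Multiscale Learning-Enabled ADMM

The algorithm starts with a residual that is small at a coarse scale, and carries this smallness down to the scale of $E$.

### 4.1 The residual at scale $\lambda$

For $\lambda\ge1$, let $Y_\lambda(x)$ be the fixed point of the contraction $y\mapsto T(\lambda^{-1}x+(1-\lambda^{-1})y)$, and put
$$E_\lambda(x)=\frac{x-Y_\lambda(x)}{\lambda}.$$
Thus $E_1=E$. The maps $Y_\lambda$ and $E_\lambda$ are a resolvent and the corresponding Yosida approximation. Algorithm 1 approximates $Y_\lambda$ with the learned step.

> **Algorithm 1:** $\mathrm{Anchor}(x,\lambda,\theta)$
> 1. Set $y=x$.
> 2. Repeat $\lceil\lambda\ln(1/\theta)\rceil$ times: $y\leftarrow\hat T(\lambda^{-1}x+(1-\lambda^{-1})y)$.
> 3. Return $y$.

### 4.2 Passing to a finer scale

Algorithm 2 passes from a scale $\Lambda$ to a scale $\lambda\le\Lambda$ by approximately solving $E_\lambda(x)+(x-a)/(2\Lambda-\lambda)=0$. It uses the coefficients of
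$$1-\sqrt{1-u}=\sum_{l\ge1}p_lu^l,$$
which are positive and sum to one.

> **Algorithm 2:** $\mathrm{Refine}(a,\Lambda,\lambda,\theta)$
> 1. Set $\mu=\lambda/(2\Lambda)$, $\ t=2\Lambda-\lambda$, $\ c_l=p_l(1-\mu^2)^l$ and $K=\lceil2\mu^{-2}\ln(1/(\theta\mu^2))\rceil$.
> 2. For $k=0,\dots,K$, compute
> $$x^k=a+\sum_{l=1}^kc_l(y^{k-l}-a),\qquad y^k=\mathrm{Anchor}(x^k,\lambda,\theta),\qquad \hat r_k=\frac{x^k-y^k}{\lambda}+\frac{x^k-a}{t}.$$
> 3. Return an $x^k$ with the smallest $\|\hat r_k\|$.

### 4.3 The mMEL-ADMM algorithm

We will see that a call to Refine adds only $O(\varepsilon^2)$ to the squared residual, however large the ratio $\Lambda/\lambda$ is. Its cost is about $\Lambda(\Lambda/\lambda)^{3/2}$ steps. So the finer the current scale, the larger the jump we can afford. With a budget of order $2^s$, the ratio $2^s/\Lambda$ can be raised to the power $3/2$ at each stage, and scale one is reached in $O(\log s)$ stages.

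> **Algorithm 3:** mMEL-ADMM, with input $x^0$ and a stage limit $J\in\{1,2,\dots,\infty\}$
>
> Set $a=x^0$. For epochs $s=2,3,\dots$:
> 1. Set $J_s=\min\{J,\lfloor\log_{3/2}s\rfloor\}$ and $\lambda_j=2^{\,s(1-(2/3)^{J_s-j})}$ for $0\le j\le J_s$.
> 2. For $j=0,\dots,J_s-1$, set $a\leftarrow\mathrm{Refine}(a,\lambda_j,\lambda_{j+1},2^{-j}/100)$.
> 3. Report the state $a$ and the point $\Pi_{\mathcal C}(a)$.

Let $x_N$ be the last state reported within $N$ steps, or $x^0$ if there is none. In the plain form, every reported point is feasible.

## 5 Theoretical Analysis

Everything in this section applies to both forms of the problem unless one is specified. Two lemmas precede the main theorem. The first shows that a change of scale costs only the square of the error made in the regularized equation.

**Lemma 1.** Let $1\le\lambda\le\Lambda$ and $a,x,x'\in\mathcal H$.

(i) $\langle Y_\lambda x-Y_\lambda x',E_\lambda x-E_\lambda x'\rangle\ge0$. Moreover, $\|E_\lambda x\|\le\|x-x^\star\|/\lambda$ for every zero $x^\star$ of $E$.

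(ii) If $r=E_\lambda x+(x-a)/(2\Lambda-\lambda)$, then $\|E_\lambda x\|^2\le\|E_\Lambda a\|^2+\frac43\|r\|^2$.

**Proof:** See Appendix A.

**Lemma 2.** Let Assumption 1 hold, let $1\le\lambda\le\Lambda$ and $0<\theta\le1/100$, and let $a^+=\mathrm{Refine}(a,\Lambda,\lambda,\theta)$.

(i) $\|E_\lambda a^+\|^2\le(1+1300\,\theta^2)\|E_\Lambda a\|^2+323\,\varepsilon^2$.

(ii) The point $a^+$ and all queried states lie within $\|a-x^\star\|+2\Lambda\varepsilon$ of $x^\star$.

(iii) The number of steps is at least $\Lambda$ and at most $C_0\Lambda(\Lambda/\lambda)^{3/2}\ln^2(1/\theta)$, where $C_0$ is a universal constant.

**Proof:** See Appendix B.

We can now state the main result. We use the convention $(2/3)^\infty=0$.

**Theorem 1.** There is a universal constant $C$ such that Algorithm 3 has the following properties for every $J$.

(i) *Arbitrary models.* Under Assumption 1, for all $N\ge16$,
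$$\|E(x_N)\|\le C\left(\frac{R}{N^{1-(2/3)^J}}+\varepsilon\sqrt{\min\{J,\ln\ln N\}}\right). \tag{4}$$
In particular, $J=\infty$ gives $\|E(x_N)\|\le C(R/N+\varepsilon\sqrt{\ln\ln N})$. The point $x_N$, and all states queried to compute it, lie within $R+25\varepsilon N$ of $x^\star$.

(ii) *Models with $L\le\rho$.* In place of Assumption 1, suppose that $g$ is convex, $L\le\rho$, and the surrogate problem has a saddle point. Then $x_N$ and the whole sequence of queried states converge to a zero $x^\infty$ of $\hat E$, and $\Pi_{\mathcal C}(x^\infty)$ solves the surrogate problem. Moreover, $\|\hat E(x_N)\|=o(N^{-1+(2/3)^J})$.

**Proof:** See Appendix C.

Part (ii) has the hypotheses and the conclusion of the main theorem of Nguyen et al., and adds a rate. For exact nonexpansive maps, a rate $o(1/N)$ is already attained by the method of Boţ and Nguyen (2023). Part (i) is the improvement. It drops convexity of $g$, the bound on $L$, and the surrogate problem altogether. It assumes a saddle point of the original problem, and its conclusion concerns that problem.

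**Remark 1 (Complexity).** Let $0<2C\varepsilon\le\delta\le R$ and $J=\lfloor(\delta/(2C\varepsilon))^2\rfloor$. Since $1/(1-u)\le1+3u$ on $[0,2/3]$, the bound (4) gives residual at most $\delta$ after
$$O\big((R/\delta)^{1+3(2/3)^J}\big)$$
steps. The exponent thus tends to one exponentially fast in $\delta^2/\varepsilon^2$. Progress can be monitored online, because $\|E\|$ and the computable quantity $\|\hat E\|$ differ by at most $\varepsilon$.

The next result converts a residual into error bounds for (1).

**Proposition 1 (Objective and stationarity errors).** Let $x\in\mathcal H$, $w=\Pi_{\mathcal C}(x)$, $z=\operatorname{prox}_{\varphi/\rho}(2w-x)$ and $\delta=\|E(x)\|$. Let $z^\star$ be optimal. Then
$$\|w-z\|=\delta,\qquad \varphi(z)-\varphi(z^\star)\le\rho\delta\|x-z^\star\|.$$
In the plain form, the feasible point $w$ also satisfies the following.

(a) If $f$ is $G$-Lipschitz, then $0\le f(w)-f(z^\star)\le\delta(G+\rho\|x-z^\star\|)$.

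(b) If $\nabla f$ is $L_f$-Lipschitz, then $\operatorname{dist}(0,\nabla f(w)+N_{\bar{\mathcal Z}}(w))\le(\rho+L_f)\delta$.

**Proof:** See Appendix D.

At a zero of $\hat E$ where the model has accuracy $\varepsilon$, we have $\delta\le\varepsilon$. There (b) recovers the stationarity bound $(1+L_f/\rho)\varepsilon_g$ of Nguyen et al. Combined with Theorem 1(i), the proposition applies after finitely many steps and for any $L$.

Nguyen et al. prove convergence of sMEL-ADMM for $\gamma=1$ and $L<\rho$. They run it with $\gamma=1.6$ and leave $\gamma>1$ open.

**Proposition 2 (Over-relaxed splitting).** Let $g$ be convex with $L\le\rho$, and let the split surrogate problem have a saddle point. For every $\gamma\in(0,2)$ and every initialization, the sMEL-ADMM iterates $\hat z^i,w^i,v^i$ converge to the same solution of the surrogate problem, and the multipliers converge.

**Proof:** See Appendix E.

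The last two results show how much room is left. We normalize $\rho=1$.

**Proposition 3 (MEL-ADMM needs $L\le\rho$).** Let $\gamma\in(0,2)$ and $0<\varepsilon\le(2-\gamma)/400$. There are a problem in $\mathbb R^2$, a convex model with $L=1+\varepsilon$, and an initialization with the following properties. Assumption 1 holds with $R=1$, and the accuracy bound holds at every $q$. The MEL-ADMM iterates $w^i$ do not converge, and $\|E(x^i)\|\ge\sqrt\varepsilon/4$ for all $i$.

**Proof:** See Appendix F.

**Proposition 4 (Lower bound).** Let $0\le\varepsilon\le R$. Consider any deterministic algorithm that accesses the problem only through $N$ evaluations of $\hat T$. On some instance satisfying Assumption 1, its output $x$ has
$$\|E(x)\|\ge\max\{R/(2N+2),\,\varepsilon\}.$$

**Proof:** See Appendix G. The first term uses the construction of Park and Ryu (2022), realized as an instance of (1).

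**Remark 2 (Scope).** Theorem 1 counts network calls and projections. Its constants are large, and Algorithm 2 stores and averages up to $K$ earlier states. We report no experiments and make no claim about running time. The lower bound does not cover methods that call the network and the projection separately.

## 6 Conclusion

The condition $L\le\rho$ cannot be removed from the convergence theorem for MEL-ADMM, but learning-enabled ADMM does not need it. With a multiscale choice of query states, any model of accuracy $\varepsilon$ yields the optimal rate $R/N$ down to a floor of order $\varepsilon\sqrt{\log\log N}$. Under the original hypotheses, convergence to a surrogate solution is retained, and the splitting algorithm converges for all $\gamma\in(0,2)$. It remains open whether $O(R/N+\varepsilon)$ can be attained.

## Appendix A. Proof of Lemma 1

Let $\mathcal G=\{(Tq,Eq):q\in\mathcal H\}$. Firm nonexpansiveness of $E$ says that
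$$\langle y-y',v-v'\rangle\ge0\qquad\text{for all }(y,v),(y',v')\in\mathcal G. \tag{5}$$
If $x=y+\lambda v$, then $\lambda^{-1}x+(1-\lambda^{-1})y=y+v$. Also, $(y,v)\in\mathcal G$ if and only if $y=T(y+v)$. Hence
$$(Y_\lambda x,E_\lambda x)\text{ is the unique pair }(y,v)\in\mathcal G\text{ with }y+\lambda v=x. \tag{6}$$

(i) The first claim is (5). Since $(x^\star,0)\in\mathcal G$, (5) also gives $\langle x-x^\star,E_\lambda x\rangle\ge\lambda\|E_\lambda x\|^2$, which proves the second.

(ii) Put $t=2\Lambda-\lambda$, $v=E_\Lambda a$, $v'=E_\lambda x$ and $\Delta=v'-v$. Since $x=a+t(r-v')$,
$$Y_\lambda x-Y_\Lambda a=(a+tr-2\Lambda v')-(a-\Lambda v)=tr-\Lambda(v'+\Delta).$$
By (5) and $t\le2\Lambda$, we get $\langle\Delta,v'\rangle+\|\Delta\|^2\le2\|\Delta\|\|r\|$. Therefore
$$\|v'\|^2-\|v\|^2=2\langle\Delta,v'\rangle-\|\Delta\|^2\le4\|\Delta\|\|r\|-3\|\Delta\|^2\le\tfrac43\|r\|^2.\qquad\square$$

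## Appendix B. Proof of Lemma 2

**The inner loop.** Algorithm 1 iterates a contraction with factor $1-1/\lambda$, and each step has error at most $\varepsilon$. Its initial distance to the fixed point is $\lambda\|E_\lambda x\|$. Its output $y$ therefore satisfies
$$\|y-Y_\lambda x\|\le\lambda(\varepsilon+\theta\|E_\lambda x\|). \tag{7}$$
Since $Tx^\star=x^\star$, induction also shows that its iterates and queried states lie within $\|x-x^\star\|+\lambda\varepsilon$ of $x^\star$.

**Parts (ii) and (iii).** We have $\sum_lc_l=1-\mu$. So $x^k$ is a convex combination of $a$ and earlier points $y^j$, and the weight of $a$ is at least $\mu$.

Suppose the earlier $y^j$ lie within $\|a-x^\star\|+2\Lambda\varepsilon$ of $x^\star$. Since $(1-\mu)2\Lambda=t$, the point $x^k$ lies within $\|a-x^\star\|+t\varepsilon$ of $x^\star$. The inner loop adds at most $\lambda\varepsilon$, and $t+\lambda=2\Lambda$. This proves (ii) by induction.

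The number of steps is $(K+1)\lceil\lambda\ln(1/\theta)\rceil$. With $M=\Lambda/\lambda$, we have $M^2\le K+1=O(M^2\ln(M/\theta))$. Since $\ln M=O(\sqrt M)$, part (iii) follows.

It remains to prove (i), which takes four steps.

**Step 1: the error recursion.** Put
$$\bar v=E_{2\Lambda}a,\qquad \bar y=a-2\Lambda\bar v,\qquad \bar x=\bar y+\lambda\bar v=a-t\bar v.$$
By (6), $Y_\lambda\bar x=\bar y$ and $E_\lambda\bar x=\bar v$. Lemma 1(ii) applies at $\bar x$ with $r=0$, so
$$\|\bar v\|\le\|E_\Lambda a\|. \tag{8}$$

For the analysis, continue Algorithm 2 for $k>K$ with the exact values $y^k=Y_\lambda x^k$. Define
$$\xi_k=\frac{x^k-\bar x}{\lambda},\qquad h_k=E_\lambda x^k-\bar v,\qquad e_k=\frac{Y_\lambda x^k-y^k}{\lambda},\qquad d_k=\frac{\bar v}{\mu}\sum_{l>k}c_l$$
for $k\ge0$, and set all four to zero for $k<0$. Since $\xi_k-h_k=(Y_\lambda x^k-\bar y)/\lambda$, Lemma 1(i) gives
$$\langle h_j-h_k,\ (\xi_j-h_j)-(\xi_k-h_k)\rangle\ge0\qquad\text{for all }j,k\in\mathbb Z. \tag{9}$$
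Here a negative index corresponds to the point $\bar x$. Taking $j<0$ shows that $\|h_k\|\le\|\xi_k\|$, $\|\xi_k-h_k\|\le\|\xi_k\|$ and $\langle h_k,\xi_k\rangle\ge0$.

Subtracting $\bar x=a+\sum_{l\ge1}c_l(\bar y-a)$ from the definition of $x^k$ yields
$$\xi_k=\sum_{l\ge1}c_l(\xi_{k-l}-h_{k-l}-e_{k-l})+d_k. \tag{10}$$
The exact residual $r_k=E_\lambda x^k+(x^k-a)/t$ and the computed residual satisfy
$$r_k=h_k+(\lambda/t)\xi_k,\qquad \hat r_k=r_k+e_k,\qquad \|h_k\|\le\|r_k\|. \tag{11}$$

Let $\tau=\sqrt{1-\mu^2}$. For a sequence $u$, write $\mathbf u=(\tau^{-k}u_k)_{k\in\mathbb Z}$. Let $S$ be the forward shift on $\ell^2(\mathbb Z;\mathcal H)$, and put $P=\sum_lp_l\tau^lS^l$. Then $\|P\|\le1-\sqrt{1-\tau}<1$, and (10) becomes
$$\boldsymbol\xi=P(\boldsymbol\xi-\mathbf h-\mathbf e)+\mathbf d. \tag{12}$$
The sequence $\mathbf e$ has finite support. Since $\sum_{l>k}c_l\le\tau^{2k}$, we have $\|\mathbf d\|\le\|\bar v\|/\mu^2$. Put $B=\|\mathbf e\|+\|\mathbf d\|$.

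The operator $P$ is causal. So (12) and $\|\xi_k-h_k\|\le\|\xi_k\|$ bound every truncation of $\boldsymbol\xi$ by $B/(1-\|P\|)$. Thus $\boldsymbol\xi$ and $\mathbf h$ belong to $\ell^2$.

**Step 2: a positive multiplier.** The operator $D=I-P$ has Fourier symbol $(1-\tau\zeta)^{1/2}$, where $|\zeta|=1$. Let $\Omega$ be the operator with symbol $|1-\tau\zeta|^{1/2}$. We claim that
$$\langle\mathbf h,\Omega(\boldsymbol\xi-\mathbf h)\rangle\ge0. \tag{13}$$
Put $W=\frac{\tau}{1+\tau^2}(S+S^{-1})$, so that $\|W\|<1$. The binomial series gives
$$\Omega=(1+\tau^2)^{1/4}(I-W)^{1/4}=(1+\tau^2)^{1/4}\sum_{m\ge1}\pi_m(I-W^m),$$
where $\pi_m>0$ and $\sum_m\pi_m=1$.

The matrix $W^m$ is symmetric, banded and entrywise nonnegative. It satisfies $\sum_k(W^m)_{jk}\tau^{-k}=\tau^{-j}$, because $W$ does. Hence, for $\mathbf u,\mathbf u'\in\ell^2$,
$$\langle\mathbf u,(I-W^m)\mathbf u'\rangle=\frac12\sum_{j,k}(W^m)_{jk}\,\tau^{-j-k}\langle u_j-u_k,\,u'_j-u'_k\rangle,$$
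and the sum converges absolutely. For $u=h$ and $u'=\xi-h$, every term is nonnegative by (9). This proves (13).

**Step 3: a gain independent of $\mu$.** The symbol of $U=\Omega D^{-1}$ has modulus one. Its argument lies in $[-\pi/4,\pi/4]$, because $\operatorname{Re}(1-\tau\zeta)>0$. So $U$ is an isometry and $\langle\mathbf h,U\mathbf h\rangle\ge\|\mathbf h\|^2/\sqrt2$.

Equation (12) can be written as $D(\boldsymbol\xi-\mathbf h)=-\mathbf h-P\mathbf e+\mathbf d$. Applying $U$ and using (13), we obtain
$$0\le\langle\mathbf h,U(-\mathbf h-P\mathbf e+\mathbf d)\rangle\le-\|\mathbf h\|^2/\sqrt2+\|\mathbf h\|B.$$
Therefore $\|\mathbf h\|\le\sqrt2B$.

Next, $\|D^{-1}\|\le(1-\tau)^{-1/2}\le\sqrt2/\mu$. So (12) gives $\|\boldsymbol\xi\|\le(\sqrt2/\mu)(\|\mathbf h\|+B)$. Since $\lambda/t=\mu/(1-\mu)\le2\mu$, (11) yields
$$\|\hat{\mathbf r}\|\le\|\mathbf h\|+\|\mathbf e\|+2\sqrt2(\|\mathbf h\|+B)\le(5+3\sqrt2)B. \tag{14}$$

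**Step 4: the returned point.** Put
$$\Sigma=\Big(\sum_{k=0}^K\tau^{-2k}\Big)^{1/2},\qquad \eta=\varepsilon+2\theta\|\bar v\|.$$
By (7),
$$\|e_k\|\le\varepsilon+\theta\|\bar v\|+\theta\|h_k\|\qquad(0\le k\le K). \tag{15}$$
The choice of $K$ gives $\tau^K\le e^{-\mu^2K/2}\le\theta\mu^2$, and hence $\|\mathbf d\|\le\theta\|\bar v\|\Sigma$. Together with (15) and Step 3, this gives $B\le\eta\Sigma+\sqrt2\theta B$.

By (14) and $\theta\le1/100$, the returned index $k$ satisfies
$$\|\hat r_k\|\le\frac{\|\hat{\mathbf r}\|}{\Sigma}\le\frac{5+3\sqrt2}{1-\sqrt2\theta}\,\eta\le9.5\,\eta.$$
By (11) and (15), $\|r_k\|\le10.5\,\eta+\theta\|r_k\|$, so $\|r_k\|\le11\eta$. Lemma 1(ii) and (8) now give
$$\|E_\lambda a^+\|^2\le\|E_\Lambda a\|^2+\tfrac43\cdot121\cdot2\,\big(\varepsilon^2+4\theta^2\|E_\Lambda a\|^2\big),$$
which implies (i). $\square$

## Appendix C. Proof of Theorem 1

Let $a_s$ be the state at the start of epoch $s$, so that the epoch reports $a_{s+1}$. Denote its initial scale $\lambda_0$ by
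$$\Lambda_s=2^{s\kappa_s},\qquad \kappa_s=1-(2/3)^{J_s}.$$
The exponent $\kappa_s$ is nondecreasing in $s$ and is at least $1/3$.

Within the epoch, put $Q_j=2^s/\lambda_j$. Then $Q_{j+1}=Q_j^{3/2}$ and $\lambda_{J_s}=1$. Also $Q_0\ge2$, because $(3/2)^{J_s}\le s$. Hence $Q_j\ge2^{(3/2)^j}$.

**Cost of an epoch.** We have $\lambda_j/\lambda_{j+1}=Q_j^{1/2}$. By Lemma 2(iii), stage $j$ takes $O(2^sQ_j^{-1/4}(j+1)^2)$ steps. The series $\sum_j(j+1)^22^{-(3/2)^j/4}$ converges. So epoch $s$ takes at least $\Lambda_s$ and at most $O(2^s)$ steps, with a universal constant.

**Residual after an epoch.** Apply Lemma 2(i) to the $J_s$ stages, and use
$$\prod_{j\ge0}(1+0.13\cdot4^{-j})\le1.2.$$
Since $E_1=E$, this gives $\|E(a_{s+1})\|^2\le1.2\,(\|E_{\Lambda_s}a_s\|^2+323J_s\varepsilon^2)$. By Lemma 1(i),
$$\|E(a_{s+1})\|\le1.1\,\frac{\|a_s-x^\star\|}{\Lambda_s}+20\,\varepsilon\sqrt{J_s}. \tag{16}$$

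**Drift.** We have $\sum_j\lambda_j\le\Lambda_s\sum_{j\ge0}2^{1-(3/2)^j}\le2.5\Lambda_s$. By Lemma 2(ii), the point $a_{s+1}$ and every state $x$ queried in epoch $s$ satisfy
$$\|x-x^\star\|\le\|a_s-x^\star\|+5\varepsilon\Lambda_s. \tag{17}$$
Moreover,
$$\sum_{s'<s}\Lambda_{s'}\le\sum_{s'<s}2^{s'\kappa_s}\le\frac{\Lambda_s}{2^{1/3}-1}\le4\Lambda_s.$$
Thus $\|a_s-x^\star\|\le R+20\varepsilon\Lambda_s$, and (16) becomes
$$\|E(a_{s+1})\|\le\frac{1.1R}{\Lambda_s}+42\,\varepsilon\sqrt{J_s}. \tag{18}$$

**Part (i).** If no epoch is complete after $N$ steps, then $N$ is bounded by a universal constant, and (4) follows from $\|E(x^0)\|\le R$.

Otherwise, let $s$ be the last completed epoch. The cost bounds give
$$2^{s/3}\le\Lambda_s\le N\le C_12^s$$
for a universal $C_1\ge1$. In particular, $J_s\le\min\{J,\log_{3/2}(3\log_2N)\}$.

If $J_s=J$, then $\Lambda_s\ge N^{1-(2/3)^J}/C_1$. If $J_s<J$, then $s(2/3)^{J_s}<3/2$, so $\Lambda_s\ge2^s/3\ge N/(3C_1)$. In both cases (18) implies (4). By (17), the point $x_N$ and the states queried up to the end of epoch $s$ lie within $R+25\varepsilon\Lambda_s\le R+25\varepsilon N$ of $x^\star$.

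**Part (ii).** Now $\hat E$ is the exact residual map of the surrogate problem. All the estimates above therefore hold for $\hat E$ with $\varepsilon=0$, and for each of its zeros $x^\star$.

By (17), $\|a_s-x^\star\|$ is nonincreasing, and by (16), $\hat E(a_s)\to0$. So $(a_s)$ has a cluster point $x^\infty$, which is a zero of $\hat E$ by continuity. Taking $x^\star=x^\infty$ shows that $a_s\to x^\infty$. By (17), all queried states converge to $x^\infty$ as well.

Finally, (16) gives $\|\hat E(a_{s+1})\|\le1.1\|a_s-x^\infty\|/\Lambda_s=o(1/\Lambda_s)$. The lower bound on $\Lambda_s$ from part (i) gives the stated rate. $\square$

## Appendix D. Proof of Proposition 1

Put $e=w-z=E(x)$. The definitions of $z$ and $w$ give $\rho(e+w-x)\in\partial\varphi(z)$ and $x-w\in N_{\mathcal C}(w)$. The latter implies $\langle w-x,w-z^\star\rangle\le0$. Hence
$$\begin{aligned}\rho^{-1}\big(\varphi(z)-\varphi(z^\star)\big)&\le\langle e+w-x,\,z-z^\star\rangle\\&\le\langle e,z-z^\star\rangle+\langle x-w,e\rangle=\langle e,x-z^\star\rangle-\|e\|^2.\end{aligned}$$
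This proves the general bound. Part (a) follows from $f(w)\le f(z)+G\delta$. For (b), note that $\rho e\in\nabla f(z)+N_{\bar{\mathcal Z}}(w)$ and $\|\nabla f(w)-\nabla f(z)\|\le L_f\delta$. $\square$

## Appendix E. Proof of Proposition 2

Define $x^{i+1}=(x_1^{i+1},x_2^{i+1})=(\tilde z^{i+1}-\bar\alpha^i,\ v^i-\bar\beta^i)$. For $i\ge1$, we then have $\Pi_{\mathcal C}(x^i)=(w^i,w^i)$ and $x_1^i=w^i-\bar\alpha^i$. Hence $\hat z^{i+1}=\operatorname{prox}_{\hat f/\rho}(2w^i-x_1^i)$ and
$$x_1^{i+1}=x_1^i-\gamma(w^i-\hat z^{i+1}).$$

Let $i\ge2$. Then $v^{i-1}\in\mathcal A$, and $\bar\beta^{i-1}$ is normal to $\mathcal A$. So $\Pi_{\mathcal A}(x_2^i)=v^{i-1}$ and $\Pi_{\mathcal A}(w^i)=v^i$. Since $\Pi_{\mathcal A}$ is affine, $\Pi_{\mathcal A}(2w^i-x_2^i)=2v^i-v^{i-1}$. Therefore
$$x_2^{i+1}=2v^i-w^i-\bar\beta^{i-1}=x_2^i-\big(w^i-\Pi_{\mathcal A}(2w^i-x_2^i)\big).$$
Together, the two identities say that
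$$x^{i+1}=x^i-\Gamma\hat E(x^i),\qquad \Gamma=\operatorname{diag}(\gamma I,I),$$
where $\hat E$ is the residual map of the split surrogate problem. This map is firmly nonexpansive and has a zero.

Put $\bar\gamma=\max\{\gamma,1\}<2$ and $H=(\Gamma/\bar\gamma)^{1/2}$, so that $\|H\|\le1$. Then $\tilde E(y)=H\hat E(Hy)$ is firmly nonexpansive and has a zero. The sequence $y^i=H^{-1}x^i$ satisfies $y^{i+1}=y^i-\bar\gamma\tilde E(y^i)$.

The Krasnosel'skiĭ–Mann theorem states that, in finite dimension, such an iteration with $\bar\gamma\in(0,2)$ converges to a zero (Bauschke and Combettes, 2017, Section 5.2). Thus $x^i$ converges to a zero of $\hat E$, and $w^i$ converges to a surrogate solution. Since $\hat E(x^i)\to0$ and $v^i=\Pi_{\mathcal A}(w^i)$, the sequences $\hat z^i$ and $v^i$ have the same limit as $w^i$. Finally, $\bar\alpha^i=w^i-x_1^i$ and $\bar\beta^i=v^i-x_2^{i+1}$ converge. $\square$

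## Appendix F. Proof of Proposition 3

Put $L=1+\varepsilon$ and $a=\varepsilon/(2-\gamma)$, so that $\varepsilon/2\le a\le1/400$. Choose a unit vector $u=(u_1,-u_2)$ with $u_1,u_2>0$ and $Lu_1^2=a$. Let
$$\bar{\mathcal Z}=\mathbb R\times\{0\},\qquad f(z)=|u^\top z|.$$
Then $F(q)=\psi(u^\top q)$, where $\psi$ is the Huber function: $\psi(t)=t^2/2$ for $|t|\le1$, and $\psi(t)=|t|-1/2$ otherwise. Take $g=LF$. This model is convex, its gradient is $L$-Lipschitz, and $\|\nabla g-\nabla F\|\le\varepsilon$ everywhere. Also $E(0)=0$.

The network is evaluated at $q=(x_1,-x_2)$. For $\|x\|\le1$, this lies in the quadratic region of $g$, and $\hat E(x)=Mx$ with
$$M=\begin{pmatrix}a&b\\-b&d\end{pmatrix},\qquad b=Lu_1u_2,\qquad d=1-Lu_2^2=a-\varepsilon.$$
We have $b^2=a(1-d)$, $\det M=a$ and $\operatorname{tr}M=\gamma a$. Hence $\det(I-\gamma M)=1$. Since $I-\gamma M$ commutes with $M$, it preserves
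$$V(x)=\det[Mx\ \ x]=b\|x\|^2+\varepsilon x_1x_2.$$
Since $|d|\le a$, we have $b^2\ge7a/8\ge\varepsilon^2$, and so $V(x)\ge b\|x\|^2/2$.

Start from $w^0=(1/\sqrt2,0)$ and $\bar\alpha^0=0$. By (3) and induction, $V(x^i)=b/2$ and $\|x^i\|\le1$ for all $i$. Because $V(x)\le\|Mx\|\|x\|$,
$$\|\hat E(x^i)\|\ge b/2\ge\sqrt{7\varepsilon}/8.$$
As $\varepsilon\le1/200$, this gives $\|E(x^i)\|\ge\sqrt{7\varepsilon}/8-\varepsilon\ge\sqrt\varepsilon/4$.

Suppose that $w^i=(x_1^i,0)$ converged. Then $ax_1^i+bx_2^i\to0$ by (3), so $x^i$ would converge. This would force $Mx^i\to0$, a contradiction. $\square$

## Appendix G. Proof of Proposition 4

**The term $\varepsilon$.** Take $n=1$, $\bar{\mathcal Z}=\{0\}$, $x^0=0$, $g=0$ and $f(z)=\pm\varepsilon z$. Both instances satisfy Assumption 1 and have the same $\hat T$. Their residuals are $E(x)=x\pm\varepsilon$. For any output $x$, one of these has magnitude at least $\varepsilon$.

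**The term $R/(2N+2)$.** Let $m=2N+2$ and $x^0=0\in\mathbb R^m$. Define an orthogonal matrix $U$ by $Ue_l=e_{l+1}$ for $l<m$ and $Ue_m=-e_1$. Put $c=R/\sqrt m$ and
$$G(y)=\tfrac12(I-U)(y+c\mathbf 1)=ce_1+\tfrac12(I-U)y.$$
Suppose that $y$ is supported on the first $l<m$ coordinates. Then $G(y)$ is supported on the first $l+1$ coordinates, and its entries sum to $c$. Hence $\|G(y)\|\ge c/\sqrt m=R/m$.

For an orthogonal matrix $O$, put $x^\star=-cO\mathbf 1$, which has norm $R$. By the real normal form, $OUO^\top$ is the composition of a reflection in a subspace $S_1$ followed by a reflection in a subspace $S_2$. Take $\bar{\mathcal Z}=x^\star+S_1$, $f=I_{x^\star+S_2}$ and $g=F$. Then $E(x)=\hat E(x)=OG(O^\top x)$.

We choose the columns of $O$ while the algorithm runs. Suppose that $2i$ columns are fixed after $i$ queries. Choose column $2i+1$ so that the next query lies in the span of the first $2i+1$ columns, and choose column $2i+2$ as any unit vector orthogonal to them. The answer to the query depends only on these columns.

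After $N$ queries, choose column $2N+1$ so that the output $x$ lies in the span of the first $m-1$ columns, and complete $O$. Then $\|E(x)\|=\|G(O^\top x)\|\ge R/m$. $\square$
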